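# Copula-based regression with repeated covariates: an exact pair-copula decomposition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A regression function with $d$ covariates is determined by the marginal distributions and a copula in $d+1$ variables. Estimating this copula freely suffers from the curse of dimensionality, while building it from bivariate copulas requires the simplifying assumption. We show that this assumption can be dropped if each covariate may enter several times and the margin of the response is replaced by a free working distribution. On the copula scale, every conditional distribution function that is jointly continuous and strictly increasing in the response is then exactly a composition of $10d-9$ h-functions of ordinary bivariate copulas. These copulas cannot always be absolutely continuous, and no fixed number of them suffices if the true margin is kept. We also find all orders of the covariates along which bivariate Bernstein copulas approximate every conditional density in total variation. The shortest have length $2d-1$. For continuous covariates and a bounded response with a conditional density, this gives a strongly consistent regression estimator.

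Key words: Copula-based regression; Bernstein copula; pair-copula construction; simplifying assumption; superposition theorem.

## 1 Introduction

Copula-based regression recovers the conditional mean of a response $Y$ from its marginal distribution and the copula linking it to covariates $X_1,\dots,X_d$. Noh, El Ghouch, and Bouezmarni (2013) used a parametric copula. Dette, Van Hecke, and Volgushev (2014) showed that the usual families, and vines built from them, miss even simple regression functions. In response, Bouezmarni, Funke, and Camirand Lemyre (2014) estimated the whole $(d+1)$-variate copula density by Bernstein polynomials. This removes the misspecification, but it gives up the low-dimensional structure that made copulas attractive. The question left by these papers is whether a model made of bivariate copulas can be free of misspecification.

The classical pair-copula decomposition (Joe 1996; Bedford and Cooke 2001) does not answer this question. It is exact, but its factors are conditional copulas, which depend on up to $d+1$ variables. They become bivariate only under the simplifying assumption. That assumption underlies vine regression (Kraus and Czado 2017) and gives rates that do not deteriorate with $d$ (Nagler and Czado 2016). However, few standard families satisfy it (Stöber, Joe, and Czado 2013), and simplified copulas are nowhere dense in total variation (Mroz, Fuchs, and Trutschnig 2021). Nagler (2025) reviews the debate. Recent work tests the specification (Dette and Dörr 2026), recalibrates a fitted vine (Kraus, Huk, and Czado 2026), or treats a single covariate (Schärer and Trutschnig 2026).

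Vine regression updates the distribution function of $Y$ by one bivariate copula for each covariate. We keep this recursion, but allow it to return to a covariate and to start from a working margin. Its scope then depends on the number of passes through the covariates:

* With one pass, some regression functions with values in $[0,1]$ stay at $L^1$ distance at least $1/4$ from all models for a response in $[0,1]$.
* With two passes, Bernstein copulas approximate every conditional density in total variation, for any covariates with continuous margins.
* With ten passes, every jointly continuous and strictly increasing conditional distribution function is represented **exactly**.

The last statement is our main result. Among continuous and strictly increasing conditional distributions, we also characterize those that have a finite representation. We know of no earlier exact decomposition of such a class into finitely many unconditional bivariate copulas.

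The result is an analogue of the superposition theorem of Kolmogorov (1957), but does not follow from it. Kolmogorov's formula adds separately computed terms and uses non-monotone functions. Here there is a single running variable, and every step must be increasing in it. Monotonicity is the difficulty: our steps are only required to be measurable in the covariate. Related results for narrow networks (Hanin and Sellke 2017) and invertible networks (Teshima et al. 2020) concern approximation, and their layers depend on many coordinates.

The proofs borrow three ideas. Baire category was used for Kolmogorov's theorem by Kahane (1975). Storing several homeomorphisms on disjoint translates of a set is a standard device for transformation groups; see Burago, Ivanov, and Polterovich (2008). The counting argument in Proposition 4.2 is in the spirit of Vitushkin (1954).

Section 2 defines the model and the estimator, and Section 3 states the main results. Section 4 gives examples and shows that two features of the decomposition cannot be removed. Section 5 concludes. All proofs are in the Appendix.

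## 2 Regression estimator based on chains of bivariate copulas

Let $d\ge2$ and $I=[0,1]$. Let $Y,X_1,\dots,X_d$ have continuous distribution functions $F_0,F_1,\dots,F_d$, and write $\boldsymbol F(\boldsymbol x)=(F_1(x_1),\dots,F_d(x_d))$. Put
$$U=F_0(Y),\qquad \boldsymbol V=\boldsymbol F(\boldsymbol X),\qquad K(u\mid\boldsymbol v)=\mathbb P(U\le u\mid \boldsymbol V=\boldsymbol v).$$
If the copula of $(Y,\boldsymbol X)$ has a density $c$, then $K(\cdot\mid\boldsymbol v)$ has density $c(\cdot,\boldsymbol v)/c^{\boldsymbol X}(\boldsymbol v)$, where $c^{\boldsymbol X}(\boldsymbol v)=\int_0^1c(u,\boldsymbol v)\,du$. For integrable $Y$, the regression function is
$$m(\boldsymbol x)=\int_0^1F_0^{-1}(u)\,K(du\mid \boldsymbol F(\boldsymbol x)).\tag{1}$$

An *h-function* is a Borel function $h(u\mid v)$ on $I^2$ that is a distribution function on $I$ for each $v$ and satisfies $\int_0^1h(u\mid v)\,dv=u$. These are exactly the conditional distribution functions of bivariate copulas, through $C(u,v)=\int_0^vh(u\mid s)\,ds$.

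A *schedule* is a sequence $(j_1,\dots,j_T)$ in $\{1,\dots,d\}$. Given h-functions $h_1,\dots,h_T$ and a distribution function $G$ on $I$, define the *chain* $H$ by
$$u_0=G(u),\qquad u_t=h_t(u_{t-1}\mid v_{j_t}),\qquad H(u\mid\boldsymbol v)=u_T.\tag{2}$$
We call $G$ the *working margin*. If $G$ is absolutely continuous and the copulas have densities $c_t$, then $H$ has the conditional density
$$q(u\mid\boldsymbol v)=G'(u)\prod_{t=1}^Tc_t(u_{t-1},v_{j_t}).\tag{3}$$
No normalizing denominator is needed.

The *$s$-pass schedule* runs back and forth, $1,2,\dots,d,d-1,\dots,1,2,\dots$, and has length $s(d-1)+1$. For independent covariates, one pass with $G(u)=u$ is simplified vine regression. For dependent covariates, vine regression takes $\boldsymbol V$ to be the Rosenblatt transform of $\boldsymbol X$. Our representation results apply to that choice too.

A schedule is *interlacing* if, for all $i\neq j$, some occurrence of $i$ precedes some occurrence of $j$. In such a schedule every index occurs, and at most one occurs only once. Its length is therefore at least $2d-1$, which the two-pass schedule attains.

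Let $P_{k-1,a}(u)=\binom{k-1}{a}u^a(1-u)^{k-1-a}$. A *Bernstein chain* of degree $k$ has
$$G'(u)=k\sum_{a=0}^{k-1}\theta^0_aP_{k-1,a}(u),\qquad c_t(u,v)=k\sum_{a,b=0}^{k-1}\theta^t_{ab}P_{k-1,a}(u)P_{k-1,b}(v),$$
where $\theta^0$ is a probability vector and the matrices $\theta^t$ are doubly stochastic. Thus each $c_t$ is a Bernstein copula density (Sancetta and Satchell 2004).

For estimation, let $(Y_i,\boldsymbol X_i)$, $i\le n$, be i.i.d. in $I\times I^d$. Any fixed increasing transformations may be used to bring the covariates to this scale. We apply (3) directly to these variables, whose margins need not be uniform.

Let $\mathcal Q_k$ be a set of two-pass Bernstein chains of degree $k$ whose coefficients form a $k^{-2}$-net in the maximum norm. There are at most $2dk^2$ coefficients, so we can take $\log|\mathcal Q_k|\le4dk^2\log k$. Let $\mathcal Q$ be the disjoint union of these sets. For $q\in\mathcal Q_k$ and $q'\in\mathcal Q$, put $A=\{q>q'\}$ and
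$$\lambda(q)=\Big\{\frac{2(\log|\mathcal Q_k|+k+\log n)}n\Big\}^{1/2},$$
$$W_n(q,q')=\frac1n\sum_{i=1}^n\Big\{\int_0^1\mathbb 1_A(y,\boldsymbol X_i)\,q(y\mid\boldsymbol X_i)\,dy-\mathbb 1_A(Y_i,\boldsymbol X_i)\Big\}.$$
Following the minimum distance method of Yatracos (1985), define
$$\hat q_n\in\arg\min_{q\in\mathcal Q}\Big[\sup_{q'\in\mathcal Q}\{W_n(q,q')-\lambda(q')\}+\lambda(q)\Big],\qquad \hat m_n(\boldsymbol x)=\int_0^1y\,\hat q_n(y\mid\boldsymbol x)\,dy.\tag{4}$$
The minimum exists because $|W_n|\le1$ and the penalty tends to infinity with $k$.

## 3 Main results

The exact decomposition uses the following conditions.

**Assumption A:**

(A.1) For each $\boldsymbol v\in(0,1)^d$, the function $K(\cdot\mid\boldsymbol v)$ is continuous and strictly increasing from $I$ onto $I$.

(A.2) For each $\varepsilon>0$, there is a compact set $L\subset(0,1)$ of Lebesgue measure greater than $1-\varepsilon$ such that $K$ is continuous on $I\times L^d$.

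Condition (A.2) is a form of the virtual continuity of Vershik, Zatitskiy, and Petrov (2014). It holds whenever $K$ is continuous on $I\times(0,1)^d$. By Scheffé's lemma, both conditions hold if $c$ and $c^{\boldsymbol X}$ are positive and continuous on the open cubes. These densities may be unbounded.

**Theorem 3.1.** *Under (A.1), the following statements are equivalent.*

*(a) Condition (A.2) holds.*

*(b) There are a set $L\subset(0,1)$ of measure one and a chain $H$ of some finite length, with $G$ and all $h_t(\cdot\mid v)$ continuous, such that $K=H$ on $I\times L^d$.*

*(c) Statement (b) holds on the ten-pass schedule, of length $10d-9$, with $G$ and all $h_t(\cdot\mid v)$ increasing homeomorphisms of $I$.*

*If $K$ is continuous on $I\times(0,1)^d$, then (c) holds with $L=(0,1)$.*

Since each $V_j$ is uniform, $\boldsymbol V\in L^d$ almost surely. Under Assumption A we may therefore replace $K$ by $H$ in (1), whatever the dependence among the covariates.

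The next theorem identifies the schedules that suffice for approximation. For a law $\mu$ on $I^d$ and conditional densities $p,q$ on $I$, let
$$D(q,p)=\frac12\iint|q(u\mid\boldsymbol v)-p(u\mid\boldsymbol v)|\,du\,\mu(d\boldsymbol v).$$
For a chain $H$, write $m_H(\boldsymbol v)=\int_Iu\,H(du\mid\boldsymbol v)$.

**Theorem 3.2.** *For any schedule, the following statements are equivalent.*

*(a) The schedule is interlacing.*

*(b) For every $\mu$ with continuous margins, every conditional density on $I$ is a limit in $D$ of Bernstein chains on this schedule.*

*(c) The functions $m_H$ of all chains on this schedule are dense, in $L^1$ of Lebesgue measure, among the Borel functions from $I^d$ to $I$.*

*If (a) fails, some Borel $m:I^d\to I$ satisfies $\int|m_H-m|\ge1/4$ for every chain on the schedule.*

**Theorem 3.3.** *Let $(Y,\boldsymbol X)$ take values in $I\times I^d$. Suppose that the law $\mu$ of $\boldsymbol X$ has continuous margins and that $Y$ has a conditional density $p$. Then the estimator (4) satisfies*
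$$\int|\hat m_n-m|\,d\mu\le D(\hat q_n,p)\xrightarrow{a.s.}0.$$
*If $p$ is a two-pass chain whose $G'$ and $c_t$ are twice continuously differentiable on $I$ and $I^2$, then $D(\hat q_n,p)=O\{(\log n/n)^{1/4}\}$ almost surely.*

The exponent is the same for every $d$, although the constant depends on $d$ and $p$. We do not claim that it is optimal. Smooth one-pass chains are included, by inserting independence copulas.

**Remark 1.** The length in Theorem 3.1 is optimal up to a factor of five. The functions $K(u\mid\boldsymbol v)=u^{\theta(\boldsymbol v)}$, with $\theta$ positive and continuous, satisfy Assumption A. Their means $\theta/(1+\theta)$ are dense among the Borel functions from $I^d$ to $I$. A schedule representing all of them is thus interlacing, and has length at least $2d-1$. Making the margin of $U$ uniform only changes $G$.

**Remark 2.** Theorem 3.1 also decomposes joint distributions. Consider a copula in $N\ge3$ variables whose successive conditional distribution functions satisfy Assumption A. Its Rosenblatt transform is given exactly by univariate working margins and $\sum_{d=1}^{N-1}(10d-9)=(N-1)(5N-9)$ bivariate copulas. A simplified vine uses $N(N-1)/2$.

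## 4 Examples and counterexamples

Let $Y=m(\boldsymbol X)+\sigma(\boldsymbol X)\epsilon$, where $\boldsymbol X$ has uniform margins, $m$ and $\sigma>0$ are continuous, and $\epsilon$ is independent of $\boldsymbol X$ with a positive density on $\mathbb R$. Then
$$K(u\mid\boldsymbol v)=F_\epsilon\Big(\frac{F_0^{-1}(u)-m(\boldsymbol v)}{\sigma(\boldsymbol v)}\Big)$$
satisfies Assumption A. Every such model is thus exactly a ten-pass chain, whatever interactions $m$ and $\sigma$ contain. In particular, eleven bivariate copulas reproduce the two-covariate examples of Dette, Van Hecke, and Volgushev (2014).

Condition (A.2) also allows jumps across hyperplanes $v_j=\text{constant}$. It fails if $K(\cdot\mid\boldsymbol v)$ equals one distribution function for $v_1<v_2$ and a different one otherwise.

Copula methods usually start from the true margin of $Y$, which means $G(u)=u$. With this choice no fixed length is enough, even for approximation.

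**Proposition 4.1.** *For each $T$, there is a copula with independent covariates and a polynomial density, positive on the open cube, such that every chain of length $T$ with $G(u)=u$ satisfies*
$$\mathbb E\sup_u|H(u\mid\boldsymbol V)-K(u\mid\boldsymbol V)|\ge\tfrac19(2T)^{-T}.$$

The copulas in Theorem 3.1 also cannot be required to have densities.

**Proposition 4.2.** *There is a copula with independent covariates and a continuous density with values in $[8/9,10/9]$ such that no finite chain of absolutely continuous copulas satisfies $H(\cdot\mid\boldsymbol V)=K(\cdot\mid\boldsymbol V)$ almost surely.*

## 5 Conclusion

Bivariate copulas suffice for regression once covariates may be repeated and the margin of the response is free. Two passes approximate every conditional density for continuous covariates, and ten passes are exact under Assumption A. The exact decomposition is an existence result, and the estimator (4) requires an exhaustive search. We leave open efficient fitting, the least number of passes needed for exactness, and whether the h-functions can be jointly continuous when $K$ is.

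## Appendix

## 6 Auxiliary lemmas and proofs

Let $\mathbb H$ be the group of increasing homeomorphisms of $I$. Products denote compositions, and $\|\cdot\|$ is the supremum norm over all arguments. For a compact metric space $X$, let $\mathbb H(X)$ be the group of continuous maps $X\to\mathbb H$, with the uniform topology. It is a Polish group, with complete compatible metric $\|f-g\|+\|f^{-1}-g^{-1}\|$. We use the following classical fact.

**Pettis' theorem** (Kechris 1995, Theorems 9.9 and 21.6). *If a subset $\mathcal B$ of a Polish group is a continuous image of a Polish space and is not meager, then $\mathcal B^{-1}\mathcal B$ contains a neighbourhood of the identity.*

A *link* is a map from some set into $\mathbb H$. Given a schedule and links $\boldsymbol g=(g_1,\dots,g_T)$, write
$$\pi(\boldsymbol g)(\boldsymbol x)=g_T(x_{j_T})\cdots g_1(x_{j_1}).$$
Adjacent links that use the same coordinate can be merged into one.

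**Lemma 1.** *Let $g_t:I\to\mathbb H$ be Borel. Then $\pi(\boldsymbol g)$ is a chain on the same schedule, with $G$ and all $h_t(\cdot\mid v)$ in $\mathbb H$. If the $g_t$ are step functions with piecewise linear values, then $G'$ and the $c_t$ are step functions.*

*Proof.* Put $\phi_T=\mathrm{id}$ and $\phi_{t-1}(u)=\int_0^1(\phi_tg_t(v))(u)\,dv$. Each $\phi_t$ belongs to $\mathbb H$. Define $h_t(\cdot\mid v)=\phi_tg_t(v)\phi_{t-1}^{-1}$ and $G=\phi_0$. Then $\int_0^1h_t(u\mid v)\,dv=u$, and the composition (2) telescopes to $\pi(\boldsymbol g)$. Finite averages, compositions and inverses preserve piecewise linearity. ■

Let $Z\subset I$ be closed and contain $0$ and $1$. A *gap* is a component of $I\setminus Z$. For $0<\varepsilon<1/2$, the *$\varepsilon$-core* of a gap $(x,x+l)$ is $[x+\varepsilon l,\,x+(1-\varepsilon)l]$. Let $\mathbb H_Z$ be the group of elements of $\mathbb H$ that map $Z$ onto $Z$ and are affine on each gap. Its elements map cores onto cores.

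The next lemma inserts an arbitrary finite table of corrections into a chain, without changing any link on $Z$.

**Lemma 2.** *Fix an interlacing schedule and let $\Lambda=\{0,\dots,r-1\}$. Let $\bar g_t:\Lambda\to\mathbb H_Z$ be links. For $\boldsymbol a\in\Lambda^d$, let $R(\boldsymbol a)\in\mathbb H$ be the identity outside the $\varepsilon$-cores. Then there are links $g_t:\Lambda\to\mathbb H$ such that $g_t(b)=\bar g_t(b)$ on $Z$ for every $b$, and*
$$\pi(\boldsymbol g)(\boldsymbol a)=\pi(\bar{\boldsymbol g})(\boldsymbol a)\,R(\boldsymbol a)\quad\text{on } Z \text{ and on all } \varepsilon\text{-cores}.$$
*If $Z=\{0,1\}$ and the $R(\boldsymbol a)$ are piecewise linear, so are the $g_t(b)$.*

*Proof.* Relabel the coordinates so that $d$ is the last index to make its first appearance, at position $t^*$. By interlacing, every $j<d$ occurs at positions $t_j<t^*<t_j'$. Write $\boldsymbol a=(\boldsymbol a',a_d)$ and
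$$\pi(\bar{\boldsymbol g})(\boldsymbol a)=Q(\boldsymbol a)P(\boldsymbol a'),$$
where $P$ is the product of the links before position $t^*$. The integer $\nu(\boldsymbol a')=\sum_{j<d}a_jr^{j-1}$ determines $\boldsymbol a'$.

Take a piecewise linear $\tau_0\in\mathbb H$ with $\tau_0(\varepsilon)=1-\varepsilon$. Let $\tau\in\mathbb H$ fix $Z$ pointwise and act on each gap as an affine copy of $\tau_0$. Then $\tau$ commutes with every element of $\mathbb H_Z$. Let $J$ be the union of the cores. Within each gap, $\tau^\nu J$ is the copy of $[\tau_0^\nu(\varepsilon),\tau_0^{\nu+1}(\varepsilon)]$. These sets therefore have disjoint interiors for distinct $\nu$.

For $b\in\Lambda$, define $M(b)$ on each set $\tau^{\nu(\boldsymbol a')}J$ by
$$M(b)=\tau^{\nu(\boldsymbol a')}P(\boldsymbol a')\,R(\boldsymbol a',b)\,P(\boldsymbol a')^{-1}\tau^{-\nu(\boldsymbol a')},$$
and let $M(b)$ be the identity elsewhere. The displayed map sends each translated core increasingly onto itself, so $M(b)\in\mathbb H$. Now set
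$$g_{t_j}(b)=\tau^{br^{j-1}}\bar g_{t_j}(b),\qquad g_{t^*}(b)=\bar g_{t^*}(b)M(b),\qquad g_{t_j'}(b)=\tau^{-br^{j-1}}\bar g_{t_j'}(b),$$
and keep the other links. Nothing changes on $Z$. By commutation,
$$\pi(\boldsymbol g)(\boldsymbol a)=Q(\boldsymbol a)\,\tau^{-\nu(\boldsymbol a')}M(a_d)\,\tau^{\nu(\boldsymbol a')}P(\boldsymbol a').$$
Since $P(\boldsymbol a')J=J$, this equals $Q(\boldsymbol a)P(\boldsymbol a')R(\boldsymbol a)$ on $J$. The last assertion follows from the construction. ■

Let $S$ be the middle-thirds Cantor set. For an integer $N\ge1$, put
$$E=\bigcup_{k=0}^{N-1}\Big[\frac{k+1/5}N,\frac{k+2/5}N\Big],\qquad E'=\bigcup_{k=0}^{N-1}\Big[\frac{k+3/5}N,\frac{k+4/5}N\Big].$$
Let $Z_N$ consist of $0$, $1$ and an affine copy of $S$ spanning each interval of $E$. Define $Z_N'$ from $E'$ in the same way. All gaps of these sets are shorter than $1/N$.

**Lemma 3.** *Let $Z$ be $Z_N$ or $Z_N'$. If $g\in\mathbb H$ has modulus of continuity $\omega$, some $\bar g\in\mathbb H_Z$ satisfies $\|\bar g-g\|\le1/N+\omega(1/N)$.*

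*Proof.* Call a point of $Z$ inner if it is a limit of points of $Z$ from both sides. Each interval $(k/N,(k+1)/N)$ contains infinitely many inner points. Choose inner points $x_1<\dots<x_N$ with spacing $1/N$, and inner points $y_1<\dots<y_N$ with $|y_k-g(x_k)|\le1/N$. Add $x_0=y_0=0$ and $x_{N+1}=y_{N+1}=1$.

The sets $Z\cap[x_k,x_{k+1}]$ and $Z\cap[y_k,y_{k+1}]$ are Cantor sets, with an isolated endpoint added when $k=0$ or $k=N$. Any two Cantor subsets of the line are order isomorphic. Hence some increasing bijection of $Z$ sends every $x_k$ to $y_k$. Extend it affinely over the gaps to obtain $\bar g$. On $[x_k,x_{k+1}]$, its values lie in $[g(x_k)-1/N,\,g(x_{k+1})+1/N]$, which gives the bound. ■

**Lemma 4.** *For every compact $\mathcal K\subset\mathbb H$ and $\eta>0$, some $\alpha\in\mathbb H$ satisfies $\|\alpha f\alpha^{-1}-\mathrm{id}\|\le\eta$ for all $f\in\mathcal K$.*

*Proof.* Take an integer $M\ge\max(2,2/\eta)$. If $z<1$, compactness gives $\sup_{f\in\mathcal K}\max\{f(z),f^{-1}(z)\}<1$. We can thus choose $0=z_0<\dots<z_M=1$ successively, with $f(z_i)\le z_{i+1}$ and $f^{-1}(z_i)\le z_{i+1}$ for all $f\in\mathcal K$ and $i<M$. Then $f$ maps $[z_i,z_{i+1}]$ into $[z_{i-1},z_{i+2}]$, where $z_{-1}=0$ and $z_{M+1}=1$. Any $\alpha\in\mathbb H$ with $\alpha(z_i)=i/M$ will do. ■

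### 6.1 Proof of Theorem 3.1

Clearly (c) implies (b). Suppose (b) holds. By Lusin's theorem, the Borel map $v\mapsto(h_t(\cdot\mid v))_{t\le T}\in C(I)^T$ is continuous on compact subsets of $L$ of measure arbitrarily close to one. Composing gives (A.2).

We prove that (a) implies (c) in four steps. In the first three, each covariate ranges over $S$, and $\pi:\mathbb H(S)^{2d-1}\to\mathbb H(S^d)$ refers to the two-pass schedule. This map is continuous.

**Step 1: two passes.** *Let $O\subset\mathbb H(S)^{2d-1}$ be open and nonempty. For all large $N$ and $Z\in\{Z_N,Z_N'\}$, there is $B\in\mathbb H(S^d)$ such that $BR\in\overline{\pi(O)}$ for every $R\in\mathbb H(S^d)$ whose values fix $Z$ pointwise.*

Locally constant maps are dense in $\mathbb H(S)$, so $O$ contains a locally constant tuple $\boldsymbol g^0$. Apply Lemma 3 to each of its finitely many values. This gives a locally constant tuple $\bar{\boldsymbol g}$ with values in $\mathbb H_Z$.

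A tuple that agrees with $\bar{\boldsymbol g}$ on $Z$ is within $1/N$ of $\bar{\boldsymbol g}$, because both send each gap onto the same gap. It is thus within $2/N+\omega(1/N)$ of $\boldsymbol g^0$, where $\omega$ is a common modulus of continuity of the values of $\boldsymbol g^0$. For large $N$, every such tuple lies in $O$. Put $B=\pi(\bar{\boldsymbol g})$.

It suffices to prove the claim for a dense set of maps $R$. We may first take $R$ locally constant. We may then replace each of its values by the identity on all very short gaps. On the finitely many other gaps, we approximate it by a map that is the identity near the endpoints. After these changes, $R$ is the identity outside the $\varepsilon$-cores for all small $\varepsilon$.

Partition $S$ into finitely many clopen sets so that $\bar{\boldsymbol g}$ and $R$ depend only on the sets containing their arguments. Lemma 2 gives $\boldsymbol g\in O$ with $\pi(\boldsymbol g)=BR$ on $Z$ and on the $\varepsilon$-cores. Every other point lies in an end piece of a gap. The two maps agree at both endpoints of this piece, and its image under $BR$ has length at most $\varepsilon$. Hence $\|\pi(\boldsymbol g)-BR\|\le\varepsilon$. Letting $\varepsilon\to0$ proves the claim.

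**Step 2: four passes.** *The image $\mathcal B$ of the map $\Pi(\boldsymbol g,\boldsymbol g')=\pi(\boldsymbol g)\pi(\boldsymbol g')^{-1}$ is not meager.*

Let $O,O'$ be open and nonempty. For one large $N$, apply Step 1 to $(O,Z_N)$ and $(O',Z_N')$, obtaining $B$ and $B'$. Let $R\in\mathbb H(S^d)$ satisfy $\|R-\mathrm{id}\|<1/(5N)$.

Define $R_1$ to be the identity on $E\cup\{0,1\}$, equal to $R$ on $E'$, and affine on the remaining intervals. The bound on $R$ makes $R_1$ strictly increasing, and $R_1$ depends continuously on the point of $S^d$. Thus $R_1\in\mathbb H(S^d)$. It fixes $Z_N$ pointwise, while $R_2=R^{-1}R_1$ fixes $Z_N'$ pointwise. Therefore
$$BRB'^{-1}=(BR_1)(B'R_2)^{-1}\in\overline{\Pi(O\times O')}.$$
As $R$ varies, the left side fills an open set. So $\overline{\Pi(O\times O')}$ has nonempty interior.

Suppose that countably many closed nowhere dense sets cover $\mathcal B$. By Baire's theorem, the preimage under $\Pi$ of one of them contains some $O\times O'$. That set then contains $\overline{\Pi(O\times O')}$, a contradiction.

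**Step 3: eight passes.** By Pettis' theorem, there is $\delta>0$ such that $\mathcal B^{-1}\mathcal B$ contains every $R\in\mathbb H(S^d)$ with $\|R-\mathrm{id}\|\le\delta$. The two-pass schedule is a palindrome, so the image of $\pi$ is closed under inversion. Each such $R$ is thus a product of four elements of that image. After merging adjacent links, $R$ is exactly a product of links in $\mathbb H(S)$ along the eight-pass schedule.

**Step 4: ten passes.** Take sets from (A.2) with $\varepsilon=2^{-k-1}$, and let $L_n$ be their intersection over $k\ge n$. The sets $L_n$, $n\ge1$, are compact and increasing, and their union $L$ has measure one. The map $\boldsymbol v\mapsto K_{\boldsymbol v}=K(\cdot\mid\boldsymbol v)\in\mathbb H$ is continuous on each $L_n^d$. If $K$ is continuous on $I\times(0,1)^d$, take instead $L_n=[2^{-n},1-2^{-n}]$.

We construct $\alpha_{j,n}\in\mathbb H$ such that $A_{\boldsymbol n}=\alpha_{1,n_1}\cdots\alpha_{d,n_d}$ satisfies
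$$\|A_{\boldsymbol n}K_{\boldsymbol v}A_{\boldsymbol n}^{-1}-\mathrm{id}\|\le\frac{\delta}{\max_jn_j}\qquad\text{for all }\boldsymbol v\in L_{n_1}\times\dots\times L_{n_d}.\tag{5}$$
Choose them in the lexicographic order of $(n,j)$. At stage $(n,j)$, consider the finitely many $\boldsymbol n$ for which $(n,j)$ is the last of the pairs $(n_i,i)$. For each of them, $A_{\boldsymbol n}=A'\alpha_{j,n}A''$ with $A'$ and $A''$ already chosen. The corresponding maps $A''K_{\boldsymbol v}A''^{-1}$ form a compact set. By Lemma 4, a single $\alpha_{j,n}$ conjugates all of them as close to the identity as we wish. Conjugation by each of the finitely many $A'$ is continuous, so (5) can be met for these $\boldsymbol n$.

Let $\Sigma$ be the one-point compactification of $\{(n,v):n\ge1,\ v\in L_n\}$, a compact metrizable space. Define $R$ on $\Sigma^d$ by
$$R\big((n_1,v_1),\dots,(n_d,v_d)\big)=A_{\boldsymbol n}K_{\boldsymbol v}A_{\boldsymbol n}^{-1},$$
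and let $R=\mathrm{id}$ when some coordinate is the point at infinity. By (5), $R$ is continuous and $\|R-\mathrm{id}\|\le\delta$.

Every nonempty compact metrizable space is a continuous image of $S$. Let $\rho:S\to\Sigma$ be continuous and onto. Step 3 writes $R(\rho(s_1),\dots,\rho(s_d))$ as an eight-pass product of links $g_t\in\mathbb H(S)$.

For $v\in L$, let $n(v)$ be the least $n$ with $v\in L_n$, and put $\xi(v)=\min\rho^{-1}\{(n(v),v)\}$. The function $\xi$ is Borel, since the minimum of a fibre of $\rho$ is lower semicontinuous on $\Sigma$. For $\boldsymbol v\in L^d$ and $n_j=n(v_j)$, we obtain
$$K_{\boldsymbol v}=A_{\boldsymbol n}^{-1}\;g_{8d-7}\big(\xi(v_{j_{8d-7}})\big)\cdots g_1\big(\xi(v_{j_1})\big)\;A_{\boldsymbol n}.$$
The factors $A_{\boldsymbol n}$ and $A_{\boldsymbol n}^{-1}$ add one pass each. After merging, this is a product of Borel links along ten passes starting at coordinate $d$. Reversing the labels at the outset makes it start at coordinate $1$. Extend the links by the identity outside $L$ and apply Lemma 1. ■

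### 6.2 Proof of Theorem 3.2

*(a) implies (b).* Average $p$ over the cells of a dyadic grid with respect to $du\otimes\mu$, using the uniform density on cubes of $\mu$-measure zero. By martingale convergence, these conditional densities approach $p$ in $D$. Mix them with a small uniform component and modify them near $u=0$ and $u=1$. We may thus assume that $p$ is constant in $\boldsymbol v$ on each grid cube, is a positive step function of $u$, and equals one near both endpoints.

Its distribution functions $R(\boldsymbol a)$, indexed by the cubes, are piecewise linear. They equal the identity outside $[\varepsilon,1-\varepsilon]$ for all small $\varepsilon$. Apply Lemma 2 with $Z=\{0,1\}$, and then Lemma 1. We obtain a chain $q$ with step functions $G'$ and $c_t$ that agrees with $p$ for almost every $u\in[\varepsilon,1-\varepsilon]$. Hence $D(q,p)\le2\varepsilon$.

The Bernstein approximation of $c_t$ is the copula density
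$$c_{t,k}(u,v)=\mathbb E\,c_t\Big(\frac{B_u+\zeta}k,\frac{B_v+\zeta'}k\Big).\tag{6}$$
Here $B_u$ and $B_v$ are binomial with parameters $(k-1,u)$ and $(k-1,v)$, the variables $\zeta,\zeta'$ are uniform, and all four are independent. Approximate $G'$ in the same way, and call the resulting chain $q_k$.

The $c_{t,k}$ are uniformly bounded. By Chebyshev's inequality, they converge to $c_t$ locally uniformly away from its discontinuities. Fix $\boldsymbol v$ with no coordinate on the grid, which holds $\mu$-almost surely. The corresponding h-functions then converge uniformly in $u$, and so do the states $u_t$ in (2). For all but finitely many $u$, the limiting states avoid the discontinuities. By (3), $q_k(u\mid\boldsymbol v)\to q(u\mid\boldsymbol v)$ for these $u$. Scheffé's lemma gives $D(q_k,q)\to0$.

*(b) implies (c).* Given $m$, apply (b) to the uniform density on $[(1-\eta)m(\boldsymbol v),\,(1-\eta)m(\boldsymbol v)+\eta]$ and let $\eta\to0$. The $L^1$ distance between conditional means is at most $D$.

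*(c) implies (a).* Suppose that no occurrence of $i$ precedes an occurrence of $j$. Fix all other coordinates and write $x=v_j$, $y=v_i$. Then $H(u\mid\boldsymbol v)=B(A(u,x),y)$, where $B$ is nondecreasing in its first argument and takes values in $I$.

For fixed $u,x,x'$, the difference $B(A(u,x),y)-B(A(u,x'),y)$ lies either in $[0,1]$ for every $y$ or in $[-1,0]$ for every $y$. Since $m_H=\int_0^1(1-H)\,du$, it follows that
$$|m_H(x,y)-m_H(x',y)-m_H(x,y')+m_H(x',y')|\le1.$$
Let $m(x,y)=\mathbb 1\{(x-\frac12)(y-\frac12)>0\}$. For $x,y<1/2$, $x'=1-x$ and $y'=1-y$, the same expression for $m$ equals $2$. The four values of $|m_H-m|$ therefore sum to at least one. Integration gives $\int|m_H-m|\ge1/4$. ■

### 6.3 Proof of Theorem 3.3

The definition of $A=\{q>q'\}$ gives
$$D(q,q')-D(q',p)\le\mathbb E\,W_n(q,q')\le D(q,p).$$
The summands of $W_n$ lie in $[-1,1]$, and $\sum_qe^{-n\lambda(q)^2/2}\le1/n$. By Hoeffding's inequality, with probability at least $1-2/n^2$,
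$$|W_n(q,q')-\mathbb E\,W_n(q,q')|\le\lambda(q)+\lambda(q')\qquad\text{for all }q,q'.$$
Work on this event and fix $q\in\mathcal Q$. The criterion in (4) is at most $D(q,p)+2\lambda(q)$ at $q$. At $\hat q_n$, it is at least $D(\hat q_n,q)-D(q,p)-2\lambda(q)$. By the triangle inequality and the Borel–Cantelli lemma, almost surely for all large $n$,
$$D(\hat q_n,p)\le\inf_{q\in\mathcal Q}\{3D(q,p)+4\lambda(q)\}.\tag{7}$$

Moving the coefficients of a Bernstein chain to the net changes $G'$ and each $c_t$ by at most $1/k$. This does not affect the convergence in Section 6.2. Hence $\inf_{q\in\mathcal Q}D(q,p)=0$, and (7) gives consistency.

In the smooth case, the random argument in (6) has bias and variance $O(1/k)$, uniformly on $I^2$. Taylor's formula gives $\|c_{t,k}-c_t\|=O(1/k)$, and likewise for $G'$. The $c_t$ are bounded and Lipschitz, so induction in (2) and (3) gives some $q\in\mathcal Q_k$ with $\|q-p\|=O(1/k)$. Take $k$ of order $(n/\log n)^{1/4}$ in (7). The bound for $\hat m_n$ holds because $Y\in I$. ■

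### 6.4 Proof of Proposition 4.1

Put $M=2(2T)^T$ and let $\boldsymbol V$ be uniform on $I^d$. Given $\boldsymbol V$, let $U$ be uniform on $[\kappa/M,(\kappa+1)/M]$, where $\kappa=\lfloor MV_1\rfloor+\lfloor MV_2\rfloor$ modulo $M$. This defines a copula. The event $\{\kappa=0\}$ has probability $1/M$. Conditionally on it, each $V_j$ is uniform and $K(1/M\mid\boldsymbol V)=1$.

Let $z_t=(2T)^t/M$. By Markov's inequality, the set $\{v:h_t(z_{t-1}\mid v)>z_t\}$ has measure at most $1/(2T)$. Given $\kappa=0$, with probability at least $1/2$ no $V_{j_t}$ falls in the corresponding set. Monotonicity then gives $H(1/M\mid\boldsymbol V)\le z_T=1/2$. Hence
$$\mathbb E\,|H(1/M\mid\boldsymbol V)-K(1/M\mid\boldsymbol V)|\ge\frac1{4M}=\tfrac18(2T)^{-T}.$$
The Bernstein approximations of this copula have independent covariates and polynomial densities that are positive on the open cube. These densities converge in $L^1$, so one of sufficiently high degree has the stated property. ■

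### 6.5 Proof of Proposition 4.2

Let $N_n=100^n$ and $\varphi(x,y)=\sin(2\pi x)\sin(2\pi y)$. Take independent fair signs $\sigma_n(\boldsymbol a)$ for $n\ge1$ and $\boldsymbol a\in\{0,\dots,N_n-1\}^2$. Define
$$f(\boldsymbol v)=\sum_{n\ge1}10^{-n}\sigma_n(\lfloor N_nv_1\rfloor,\lfloor N_nv_2\rfloor)\,\varphi(N_nv_1,N_nv_2),\qquad K(u\mid\boldsymbol v)=u+u(1-u)f(\boldsymbol v).$$
The function $f$ is continuous, has integral zero and satisfies $|f|\le1/9$. Thus $1+(1-2u)f$ is a copula density of the required kind.

There are countably many schedules, so it suffices to show that a representation on a fixed schedule has probability zero. By Fubini's theorem we can fix $v_3,\dots,v_d$ and regard their steps as depending trivially on $v_1$. We will use only monotonicity and absolute continuity of the steps. So let $d=2$, and suppose that a representation exists.

For almost every $\boldsymbol v$, the points where $h_t(\cdot\mid v_{j_t})$ has no finite derivative form a null set. Its image under steps $t,\dots,T$ is null, by absolute continuity. Since $u_T=K(u\mid\boldsymbol v)$ is bi-Lipschitz in $u$, the state $u_{t-1}$ avoids this set for almost every $u$. By Fubini's theorem, there are $u\in[1/4,3/4]$, a constant $M\ge1$ and a set $\Omega\subset I^2$ of measure at least $63/64$ on which $H=K$ and
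$$|h_t(z\mid v_{j_t})-h_t(u_{t-1}\mid v_{j_t})|\le M|z-u_{t-1}|\qquad\text{for all }z\in I,\ t\le T.$$

Fix $n$, and write $N=N_n$ and $r=30^n$. Round $G(u)$ and the values of all steps down to multiples of $1/r$. On $\Omega$, this changes the output by at most $(T+1)M^T/r$. Each rounded step is one of at most $4^r$ nondecreasing maps of $\{0,1/r,\dots,1\}$ into itself.

By averaging, there is $\boldsymbol s\in[1/8,3/8]^2$ such that at least three quarters of the points $\boldsymbol v_{\boldsymbol a}=(\boldsymbol a+\boldsymbol s)/N$ lie in $\Omega$. Let $f_{<n}$ be the sum of the first $n-1$ terms of $f$. We have $\varphi(\boldsymbol s)\ge1/2$, and the terms after the $n$th sum to at most $10^{-n}/9$ in absolute value. Hence
$$K(u\mid\boldsymbol v_{\boldsymbol a})-u-u(1-u)f_{<n}(\boldsymbol v_{\boldsymbol a})\tag{8}$$
has sign $\sigma_n(\boldsymbol a)$ and absolute value at least $10^{-n}/16$.

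In (8), replace $K$ by the rounded chain. In the other terms, round $u$ and $\boldsymbol s$ to multiples of $1/N$. Since $f_{<n}$ has Lipschitz constant $O(10^n)$, the change is $o(10^{-n})$ at the points in $\Omega$. The resulting array of signs belongs to a list of size at most
$$(r+1)\,4^{rTN}(N+1)^3=\exp\{o(N^2)\},$$
and this list depends only on $n$, the schedule and $\sigma_1,\dots,\sigma_{n-1}$.

For all large $n$, the array $\sigma_n$ must therefore agree with a member of the list in at least three quarters of its $N^2$ entries. By Hoeffding's inequality, this has probability at most $\exp\{o(N^2)-N^2/8\}$, which tends to zero. The probability that it happens for all large $n$ is zero. ■
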